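# Identifiability in the noisy blind deconvolution model: a sharp entropy condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal with finitely many values is observed through an unknown linear filter, in Gaussian noise of unknown level. For dependent signals, the existing theory requires every finite word over the alphabet to occur, which excludes coded signals. We show that the entropy rate alone can replace this requirement. If the rate is less than $\log_2(\sqrt5-1)=0.3057\ldots$ bit below its maximum, then the noise level and the filter are identified. This holds for every alphabet, every stationary dependence structure and every nonzero summable filter, invertible or not, for time series and for random fields. The constant is optimal. For an invertible filter, the Hankel estimator stays consistent under this condition, and asymptotically normal in regular parametric models. At lower entropy, we show that the existence of a canonical solution for every input of positive entropy is equivalent to Lehmer's conjecture.

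## 1. Introduction

Consider the observed process
$$Y_t=(u\star X)_t+\sigma_0W_t=\sum_{k\in\mathbb Z^d}u_kX_{t-k}+\sigma_0W_t,\qquad t\in\mathbb Z^d. \tag{1.1}$$
The input $X$ takes $p$ complex values and $W$ is a Gaussian white noise. The filter $u$, the level $\sigma_0$, the alphabet and the law of $X$ are unknown. The case $d=1$ describes a digital transmission, and $d=2$ a blurred image with few tones. At best, $u$ can be recovered up to scale and delay. We write $u'\sim u$ when $u'_k=c\,u_{k-l}$ for some $c\neq0$ and some $l$.

For independent non-Gaussian inputs, identification is classical (Benveniste, Goursat & Ruget [1980]; Donoho [1981]). Li [1995] handled non-stationary inputs over a known alphabet. Gamboa & Gassiat [1996] showed that the size of the alphabet suffices, without independence: the inverse of $u$ is the only filter that brings $u\star X$ back to $p$ values. Gassiat & Gautherat [1998, 1999] added noise of unknown level. Gautherat & Gayraud [2007], our starting point, estimate all the parameters from the first root of a Hankel determinant.

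This theory rests on the assumption that all $p^n$ words of length $n$ have positive probability, for every $n$. It is condition (M3) of Gautherat & Gayraud [2007]. It allows one to change a single letter while freezing the others. Error-correcting codes and line codes work by forbidding words, so their outputs violate it. Nor can it simply be deleted. If a $0$–$1$ sequence $X$ has no two consecutive ones, then $X_t+X_{t-1}$ is again a $0$–$1$ sequence, and the filter is not identified.

Later work addresses other aspects of the problem. Behr & Munk [2017] treat instantaneous mixtures over a known alphabet. Gassiat, Le Corff & Lehéricy [2022] separate a dependent signal from a noise of unknown law, which leaves open the factorization of that signal as $u\star X$. Borichev, Sodin & Weiss [2017] study the restrictions that finitely many values impose on the spectrum of a single process. To our knowledge, no identifiability criterion in terms of the information rate was available.

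Our main result determines how much redundancy an arbitrary input may carry. Below $0.3057\ldots$ bit per symbol the model is identifiable, and at this value it is not. For binary signals the critical entropy is the logarithm of the golden ratio, so the example above is the worst one, among all filters and in all dimensions. The proof never changes an isolated letter. It uses an entropy argument to align the innovations of two competing inputs, and then a counting inequality for translates of their alphabets.

We also ask whether a canonical solution survives at lower entropy. This turns out to be equivalent to the problem of Lehmer [1933] on the Mahler measure.

Section 2 gives the assumptions and the contrast function, and Section 3 the estimator. The results are stated in Section 4, illustrated in Section 5 and discussed in Section 6. Section 7 contains the proofs.

## 2. Assumptions and characterization

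### 2.1. Assumptions

A filter is an element $s$ of $\ell_1(\mathbb Z^d)$, with complex entries. Its transfer function is $s(z)=\sum_ks_kz^k$. We order $\mathbb Z^d$ lexicographically and write $X_{<t}=(X_k)_{k<t}$. The entropy rate of a finite-valued stationary field is
$$h(X)=\lim_{N\to\infty} N^{-d}H\big(X_t,\ t\in[0,N)^d\big)=H(X_0\mid X_{<0}). \tag{2.1}$$
For the second equality, see Conze [1972]. Logarithms are natural unless the unit "bit" is given.

For integers $p,q\ge2$, put
$$\lambda(p,q)=\min_{m\in\{0,\dots,\min(p,q)\}}\frac{m+\sqrt{m^2+4(p-m)(q-m)}}2 . \tag{2.2}$$
Thus $\lambda(2,2)=\varphi=(1+\sqrt5)/2$ and $\lambda(3,3)=1+\sqrt2$.

- **(A1)** $X$ is stationary and takes $p\geq2$ distinct values $a_1,\dots,a_p\in\mathbb C$, with positive probabilities $\pi_1,\dots,\pi_p$.
- **(A2)** The $W_t$ are i.i.d. circular complex Gaussian variables with $\mathbb E|W_t|^2=1$, independent of $X$, and $\sigma_0\geq0$.
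- **(A3)** The filter $u$ is not zero.
- **(E)** $h(X)>\log\lambda(p,p)$.

The *redundancy* of $X$ is $\log p-h(X)$. Estimation requires two more assumptions.

- **(A4)** $d=1$, $X$ is ergodic, and $u(z)$ does not vanish on the unit circle. The inverse filter is denoted by $\theta$.
- **(A5)** $\Theta$ is a known compact subset of $\ell_1(\mathbb Z)\setminus\{0\}$. It contains $\theta$ and no other filter $s\sim\theta$.

**Remark 2.1.** Neither of (E) and (M3) implies the other. The set $\Theta$ may be infinite-dimensional.

### 2.2. Characterization

For $s\neq0$ and $\sigma\ge0$, define a Hermitian form on the polynomials $P$ of degree at most $p$ by
$$Q_{\sigma,s}(P)=\sum_{j=0}^p\frac{(-\sigma^2\|s\|_2^2)^j}{j!}\,\mathbb E\big|P^{(j)}\big((s\star Y)_0\big)\big|^2. \tag{2.3}$$
Its matrix is the pseudo-moment matrix of Gautherat & Gayraud [2007]. Let $J(\sigma,s)$ be its determinant. Taylor's formula and $\mathbb E\,W_0^j\overline{W_0}{}^k=j!\,\mathbf 1_{j=k}$ give
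$$Q_{\sigma,s}(P)=\sum_{j=0}^p\frac{\big((\sigma_0^2-\sigma^2)\|s\|_2^2\big)^j}{j!}\,\mathbb E\big|P^{(j)}\big((s\star u\star X)_0\big)\big|^2. \tag{2.4}$$
Three facts can be read from this formula.

- (i) If $\sigma<\sigma_0$, then $Q_{\sigma,s}$ is positive definite.
- (ii) $J(\sigma_0,s)=0$ if and only if $s\star u\star X$ takes at most $p$ values.
- (iii) Under (A4), let $P_0(x)=\prod_i(x-a_i)$. Then $Q_{\sigma,\theta}(P_0)<0$ for $\sigma$ slightly larger than $\sigma_0$, since the term $j=0$ vanishes and the term $j=1$ dominates.

The difficulty is to decide which filters satisfy (ii).

## 3. Estimation procedure

We use the procedure of Gautherat & Gayraud [2007], with $p$ known. Let $k(n)\to\infty$ with $k(n)=o(n)$. Define $Q^n_{\sigma,s}$ from (2.3) by truncating $s$ to $[-k(n),k(n)]$ and replacing the expectation by the average over $k(n)<t\le n-k(n)$. Let $J_n(\sigma,s)$ be its determinant.

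- $\widehat\sigma$ is the smallest $\sigma\ge0$ such that $J_n(\sigma,s)=0$ for some $s\in\Theta$, and $\widehat\theta$ is such an $s$.
- $\widehat a_1,\dots,\widehat a_p$ are the roots of a nonzero polynomial in the kernel of $Q^n_{\widehat\sigma,\widehat\theta}$.
- $\widehat\pi_1,\dots,\widehat\pi_p$ are chosen so that $\sum_i\widehat\pi_i\widehat a_i^{\,j}$ equals, for $0\le j<p$, the $j$-th empirical moment of the data filtered by the truncated $\widehat\theta$.

Under the assumptions of Theorem 4.2, these quantities are almost surely well defined for large $n$.

## 4. Main results

**Theorem 4.1.** *Let $d\geq1$. Let $X$ and $X'$ be stationary fields with at most $p$ and at most $q$ values, and let $u,u'$ be nonzero filters. Suppose that $u\star X+\sigma W$ and $u'\star X'+\sigma'W'$ have the same law, the noises being as in (A2). Then $\sigma=\sigma'$, and*
$$u'\sim u\qquad\text{or}\qquad h(X)\le\log\lambda(p,q).$$
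*Whenever $q\ge2p-3$, and in every dimension, there is such a pair with $u'\not\sim u$ and $h(X)=\log\lambda(p,q)$.*

In particular, the critical entropy is exactly $\log\varphi$ for binary signals and exactly $\log(1+\sqrt2)$ for ternary signals. The next statement does not require the size of the alphabet to be known.

**Corollary 4.1.** *A redundancy smaller than $\log(\sqrt5-1)$ implies (E). Consider all models satisfying (A1)–(A3), for any $p$, whose redundancy is smaller than this constant. In this class, the law of $Y$ determines $\sigma_0$, and it determines $u$ up to scale and delay. If $u$ is invertible, it also determines the law of $X$ up to scale. The filter is no longer determined if the redundancy is allowed to equal $\log(\sqrt5-1)$.*

For the limit law we add regularity conditions of the same kind as (P), (M7) and (M8) in Gautherat & Gayraud [2007].

- **(A6)** $\sigma_0>0$ and $\Theta=\{s(\xi),\ \xi\in\mathcal K\}$, where $s$ is continuous and injective on a compact subset $\mathcal K$ of a Euclidean space. As a map into $\ell_1$, $s$ is $\mathcal C^2$ near an interior point $\xi_0$ with $s(\xi_0)=\theta$. Its derivative at $\xi_0$ in a nonzero direction is never in $\mathbb C\theta$.
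- **(A7)** At $(\sigma_0,\xi_0)$, the matrix of $\sqrt n\,(Q^n-Q)$ and its first derivatives in $\xi$ converge jointly in law to a centered Gaussian vector.

**Theorem 4.2.** *Assume (A1)–(A4) and (E).*

1. *For every nonzero filter $s$, $J(\sigma_0,s)=0$ if and only if $s\sim\theta$.*
2. *Under (A5), almost surely $\widehat\sigma\to\sigma_0$, $\|\widehat\theta-\theta\|_1\to0$ and, after relabelling, $(\widehat a_i,\widehat\pi_i)\to(a_i,\pi_i)$.*
3. *Under (A5)–(A7), write $\widehat\theta=s(\widehat\xi)$. Then $\sqrt n\,(\widehat\sigma-\sigma_0,\widehat\xi-\xi_0)$ converges in law to a centered Gaussian vector.*

We now drop (E). Under (A4), call $s$ an *equalizer* if $s\star u\star X$ takes finitely many values. An equalizer $s^\circ$ is *primitive* if every equalizer is of the form $b\star s^\circ$ with $b$ finitely supported. A primitive equalizer is unique up to scale and delay. It gives a canonical input, from which all the other candidates are obtained by finite filters.

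Under (M3), $\theta$ is primitive. Indeed, changing one letter shows that $s\star u$ has finitely many distinct entries, hence finite support, for every equalizer $s$.

The Mahler measure of $f=c\prod_i(z-\alpha_i)$ is $M(f)=|c|\prod_i\max(1,|\alpha_i|)$. *Lehmer's conjecture* asserts that, for some $\varepsilon>0$, no $f\in\mathbb Z[z]$ satisfies $1<M(f)<1+\varepsilon$.

**Theorem 4.3.** *The following statements are equivalent.*

1. *Every model satisfying (A1)–(A4) with $h(X)>0$ has a primitive equalizer.*
2. *This holds for inputs with values in $\{-1,0,1\}$.*
3. *Lehmer's conjecture is true.*

## 5. Examples

**Extremal inputs.** Let $I\subset\{0,\dots,2p-2\}$ have $q$ elements, and let $T_{ij}=\mathbf 1_{i+j\in I}$ for $0\le i,j<p$. There is an ergodic Markov chain $X$ which uses only transitions allowed by $T$ and has entropy $\log\Lambda$, where $\Lambda$ is the spectral radius of $T$ (Parry [1964]).

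The process $X'_t=X_t+X_{t-1}$ takes at most $q$ values. It has the same entropy as $X$, because a block of $X$ is determined by its first letter and by the block of $X'$. For any $u'\ne0$, set $u(z)=(1+z)u'(z)$. Then $u\star X=u'\star X'$ and $u\not\sim u'$. Independent copies on parallel lines give the same example in any dimension.

Suppose that $e=2p-1-q\in\{0,1,2\}$, and form $I$ by removing $e$ of the two extreme sums. Then $T$ is the all-ones matrix with $e$ diagonal entries set to zero. Its positive eigenvector has $e$ entries $1/(\Lambda+1)$ and $p-e$ entries $1/\Lambda$, and these sum to one. Hence
$$\Lambda^2=(p-1)\Lambda+(q-p+1). \tag{5.1}$$
So $\Lambda$ is the term $m=p-1$ of (2.2).

For $p=q\in\{2,3\}$, this input also defeats the contrast when the true filter is invertible, since $(1+z)\theta(z)$ is then a second zero of $J(\sigma_0,\cdot)$.

For $q=p$ in general, let $I$ consist of the $p$ most frequent sums. Then $T$ is symmetric with $p^2-\lfloor p^2/4\rfloor$ ones, so $\Lambda\ge3p/4$.

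**Coded inputs.** Condition (E) holds as soon as the rate $h(X)/\log p$ is at least the value in the last row.

| $p$ | 2 | 3 | 4 | 8 | 16 | 64 |
|---|---|---|---|---|---|---|
| $\lambda(p,p)$ | 1.618 | 2.414 | 3.236 | 6.405 | 12.810 | 51.202 |
| sufficient rate | 0.695 | 0.803 | 0.848 | 0.894 | 0.920 | 0.947 |

Thus any binary block code of rate $3/4$, fed with uniform independent data and started at a uniform phase, satisfies (E) and violates (M3). The same is true of the 8b/10b line code.

## 6. Discussion

**• What is sharp.** The constant of Corollary 4.1 is optimal, and so is $\lambda(p,q)$ for $q\geq2p-3$. For $p=q\ge4$ we do not obtain the exact critical entropy. It lies between $\log(3p/4)$ and $\log\lambda(p,p)$, and $\lambda(p,p)/p\to4/5$. In the extremal pairs, one transfer function vanishes on the circle. The threshold may be lower if both competing filters must be invertible.

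**• Other noises.** In Theorem 4.1 the noise enters only in the first step of the proof. Applying that step to all finite linear combinations of observations identifies the law of any centered stationary Gaussian noise. The conclusion on the filter therefore holds for real or colored Gaussian noise with unknown covariance.

**• Lehmer's conjecture.** Theorem 4.3 does not decide the conjecture. It is reminiscent of the link found by Lind [1974] between Lehmer's problem and the entropy of automorphisms of the infinite torus. Here no algebraic assumption is made on the input or on its alphabet.

## 7. Proofs

Measurability is always understood up to null sets, and $c\cdot v=\sum_ic_iv_i$. The first lemma is a weak form of Szegő's theorem in the setting of Helson & Lowdenslager [1958]. We give a direct proof.

**Lemma 7.1.** *Let $V$ be a bounded stationary field with values in $\mathbb C^\nu$. Suppose that $\sum_kc_k\cdot V_{t-k}=0$ for a nonzero summable family $(c_k)$ in $\mathbb C^\nu$. Then some nontrivial linear combination of the coordinates of $V_0$ is a function of $V_{<0}$.*

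**Proof.** Otherwise the covariance matrix of $V_0-\mathbb E(V_0\mid V_{<0})$ is at least $\varepsilon\,\mathrm{Id}$, with $\varepsilon>0$. Let $F=[0,N)^d$, and let $K_N$ be the Gram matrix in $L^2$ of the coordinates of the $V_t$, $t\in F$. List these variables in the order of the sites. Each is at distance at least $\sqrt\varepsilon$ from the span of the preceding ones, so
$$\det K_N\ge\varepsilon^{\nu N^d}. \tag{7.1}$$

Make the unitary change of variables $\widehat V(\omega)=N^{-d/2}\sum_{t\in F}V_t\omega^t$, where $\omega$ runs over the $d$-tuples of $N$-th roots of unity. Let $V^{\rm per}$ be the periodic extension of $V|_F$. By Parseval's identity and the assumed relation,
$$\sum_\omega|c(\omega)\cdot\widehat V(\omega)|^2=\sum_{t\in F}\Big|\sum_kc_k\cdot(V^{\rm per}-V)_{t-k}\Big|^2\le C\sum_{t\in F}\Big(\sum_{k:\,t-k\notin F}|c_k|\Big)^2=o(N^d).$$

The transfer function of $c$ is continuous and not zero. Hence, for some $\delta>0$ and all large $N$, at least $\delta N^d$ frequencies satisfy $|c(\omega)|\geq\delta$. At each of them, make a further unitary change so that $c(\omega)\cdot\widehat V(\omega)/|c(\omega)|$ becomes a coordinate.

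The new Gram matrix has determinant $\det K_N$ and trace $O(N^d)$. It has at least $\delta N^d$ diagonal entries whose mean tends to zero. Apply Hadamard's inequality, then the arithmetic–geometric mean inequality to these entries and $x\le e^x$ to the others. This gives $(\det K_N)^{1/N^d}\to0$, contradicting (7.1). ∎

The next lemma is the key step. It produces a leading term in a relation between filters which may have no first coefficient.

**Lemma 7.2.** *Let $\zeta,\zeta'$ be jointly stationary finite-valued fields with $h:=h(\zeta,\zeta')>0$. Suppose that $v\star\zeta=v'\star\zeta'$ for nonzero filters $v,v'$. Let $\mathcal G_l$ be generated by $\zeta_{<0}$ and $\zeta'_{<l}$. Then there are $l\in\mathbb Z^d$ and $c\neq0$ such that $\zeta'_l-c\,\zeta_0$ is $\mathcal G_l$-measurable. For this $l$, $H(\zeta_0\mid\mathcal G_l)=h$.*

**Proof.** The field $(\zeta_t,\zeta'_{t+l})_t$ has entropy $h$ for every $l$. By (2.1),
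$$H(\zeta_0,\zeta'_l\mid\mathcal G_l)=h. \tag{7.2}$$
By Lemma 7.1, some nontrivial combination of $\zeta_0$ and $\zeta'_l$ is $\mathcal G_l$-measurable. It therefore suffices to find $l$ such that neither variable is $\mathcal G_l$-measurable. Suppose that there is no such $l$.

Let $C$ be the set of $l$ for which $\zeta'_l$ is $\mathcal G_l$-measurable. Equivalently, $\zeta'_0$ is a function of $\zeta'_{<0}$ and $\zeta_{<-l}$. So $C$ is an initial segment of $\mathbb Z^d$, and so is $C'=\{-l:\ l\notin C\}$.

For $l\in C$, (7.2) gives $H(\zeta_0\mid\zeta_{<0},\zeta'_{\le l})=h$. For $l\notin C$, the variable $\zeta_0$ is $\mathcal G_l$-measurable, and (7.2) gives $H(\zeta'_0\mid\zeta'_{<0},\zeta_{\le-l})=h$. By martingale convergence along increasing $\sigma$-fields,
$$H(\zeta_0\mid\zeta_{<0},\zeta'_C)=h\ \text{ if }C\ne\emptyset,\qquad H(\zeta'_0\mid\zeta'_{<0},\zeta_{C'})=h\ \text{ if }C'\neq\emptyset. \tag{7.3}$$

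Assume first that both sets are nonempty. Interleave the two fields, keeping each in its own order and placing $\zeta'_t$ before $\zeta_k$ exactly when $t-k\in C$. This is a total order because $C$ is an initial segment. Apply the chain rule, in this order, to the $2N^d$ variables indexed by $[0,N)^d$. Each term is at least $h$ by (7.3). Hence $h\ge2h$, which is false.

Assume now that $C=\mathbb Z^d$. Then $H(\zeta_0\mid\zeta_{<0},\zeta')=h>0$. However, $V_t=\zeta_t-\mathbb E(\zeta_t\mid\zeta')$ is bounded and stationary, and $v\star V=0$. By Lemma 7.1, $V_0$ is a function of $V_{<0}$. So $\zeta_0$ is a function of $(\zeta_{<0},\zeta')$, a contradiction. The case $C'=\mathbb Z^d$ is symmetric. ∎

We also need the torsion-free version of the inequality of Pollard [1974].

**Lemma 7.3.** *Let $A,A'\subset\mathbb C$ have $p$ and $q$ elements, and let $r(y)=\#\{x\in A:\ x+y\in A'\}$. For every integer $0\le m\le\min(p,q)$,*
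$$\sum_{y\in\mathbb C}(r(y)-m)_+\le(p-m)(q-m).$$

**Proof.** Order $\mathbb C$ lexicographically. For fixed $y$, the $r(y)$ pairs $(x,x+y)\in A\times A'$ can be listed so that both coordinates increase. After the first $m$ pairs, they avoid the $m$ smallest elements of $A$ and the $m$ smallest elements of $A'$. There are $(p-m)(q-m)$ such pairs in all, and each determines $y$. ∎

**Proof of Theorem 4.1.**

**• Removing the noise.** Since $u\star X$ is bounded, $\log\mathbb E\exp(x\operatorname{Re}Y_0)=\sigma^2x^2/4+O(x)$ as $x\to\infty$. Hence $\sigma=\sigma'$. Dividing characteristic functions shows that $u\star X$ and $u'\star X'$ have the same law. Draw this common field, and then draw $X$ and $X'$ independently given it. The pair is stationary and $u\star X=u'\star X'$. From now on we suppose that $h(X)>0$ and $u'\not\sim u$.

**• Two alignments.** Apply Lemma 7.2 to $(X,X')$. Replace $X'_t$ by $c^{-1}X'_{t+l}$ and modify $u'$ accordingly. The field $\eta=X'-X$ then has the following property:
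$$\eta_t\ \text{ is a function of }\ (X_{<t},\eta_{<t}). \tag{7.4}$$

Moreover $(u-u')\star X=u'\star\eta$, and $u-u'\neq0$. So Lemma 7.2 applies again, now to $(X,\eta)$. It gives $k\in\mathbb Z^d$ and $\gamma\ne0$ such that, if $\mathcal G$ is generated by $X_{<0}$ and $\eta_{<k}$,
$$\eta_k=\gamma X_0+G\ \text{ with $G$ $\mathcal G$-measurable},\qquad H(X_0\mid\mathcal G)\ge h(X)>0. \tag{7.5}$$
If $k\le0$, then $\eta_k$ would be $\mathcal G$-measurable by (7.4), and so would $X_0$. Hence $k>0$, and $\eta_0$ is $\mathcal G$-measurable.

**• Counting.** Let $A$ and $A'$ be sets of sizes $p$ and $q$ which contain the values of $X$ and $X'$, and let $r$ be as in Lemma 7.3. Given $\mathcal G$, the letter $X_0$ lies in the known set
$$S=\{x\in A:\ x+\eta_0\in A'\},\qquad \#S=r(\eta_0)\ge1 .$$
By (7.5), different letters lead to different values of $\eta_k$, and few of these values leave many choices for $X_k$. We account for this with a weight, as in the eigenvector bound for the capacity of a constrained channel (Shannon [1948]).

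Let $m$ attain the minimum in (2.2). Put $\lambda=\lambda(p,q)$ and $\kappa=\lambda-m\geq0$, so that $\lambda\kappa=(p-m)(q-m)$. Let $w(y)=r(y)+\kappa$. The points $\gamma x+G$, $x\in S$, are distinct, so Lemma 7.3 gives
$$\sum_{x\in S}w(\gamma x+G)\le(m+\kappa)\,\#S+(p-m)(q-m)=\lambda\,w(\eta_0).$$
Let $\pi(x)=\mathbb P(X_0=x\mid\mathcal G)$. By Jensen's inequality,
$$H(X_0\mid\mathcal G)+\mathbb E\log w(\eta_k)=\mathbb E\sum_{x:\,\pi(x)>0}\pi(x)\log\frac{w(\gamma x+G)}{\pi(x)}\le\log\lambda+\mathbb E\log w(\eta_0).$$
The two expectations of $\log w$ are finite, and they are equal by stationarity. With (7.5), this gives $h(X)\le\log\lambda$.

**• Sharpness.** For $2p-3\le q\le2p-1$, (5.1) provides a pair with $u'\not\sim u$ and $h(X)\ge\log\lambda(p,q)$. Equality follows from the bound just proved. For larger $q$, the uniform i.i.d. input does the same, since $\lambda(p,q)\le p$. ∎

**Proof of Corollary 4.1.** The function $x\mapsto\varphi^2/4-x\varphi/2-(1-x)^2$ is concave, zero at $1/2$ and positive at $2/3$. Take $m=\lceil p/2\rceil$, so that $m/p\in[1/2,2/3]$. We obtain
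$$\lambda(p,p)\le p\varphi/2=p/(\sqrt5-1),$$
which proves the first assertion.

Given two models of the class with the same law, let $X$ be the input with the larger alphabet, and apply Theorem 4.1 with $q=p$. When $u$ is invertible, the law of $X$ follows from that of $u\star X$. Finally, in the example $p=q=2$ of Section 5, both inputs have redundancy $\log(2/\varphi)=\log(\sqrt5-1)$. ∎

**Proof of Theorem 4.2.**

**• Characterization.** If $J(\sigma_0,s)=0$, then $X'=(s\star u)\star X$ takes at most $p$ values. Apply Theorem 4.1 to the filters $s\star u$ and $\delta_0$, where $\delta_l$ is the unit mass at $l$. This gives $s\star u\sim\delta_0$, that is, $s\sim\theta$. The converse follows from (ii).

**• Uniform convergence.** Consider the empirical mean of a product of $j\le2p$ factors, each of the form $(b_i\star Y)_t$ or its conjugate, with $b_i$ truncated. This is a real-multilinear function of $(b_1,\dots,b_j)\in\ell_1^j$. By Hölder's inequality its norm is at most $(n-2k(n))^{-1}\sum_{t=1}^n|Y_t|^j$, which is almost surely bounded in $n$.

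Since $Y$ is ergodic, these functions converge almost surely at all finitely supported filters. They therefore converge uniformly on compact sets. Thus $Q^n\to Q$ uniformly on $[0,\sigma_0+1]\times\Theta$. Under (A6), the same holds for the derivatives of order at most two near $(\sigma_0,\xi_0)$.

**• Consistency.** The forms $Q^n_{0,s}$ are nonnegative. Hence $\widehat\sigma$ is the first $\sigma$ at which the smallest eigenvalue, minimized over $\Theta$, equals zero. Fact (i) and compactness give $\liminf\widehat\sigma\ge\sigma_0$. Fact (iii) gives existence and $\limsup\widehat\sigma\le\sigma_0$.

Every limit point $s$ of $\widehat\theta$ satisfies $J(\sigma_0,s)=0$, so $s=\theta$ by part 1 and (A5). The kernel of $Q_{\sigma_0,\theta}$ is $\mathbb CP_0$, so the estimated roots converge. The weights converge because the limiting Vandermonde matrix is invertible and $\mathbb E(\theta\star Y)_0^j=\mathbb EX_0^j$.

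**• Limit law.** Let $\mu(\sigma,\xi)$ be the minimum of $Q_{\sigma,s(\xi)}$ over monic polynomials of degree $p$, and define $\mu_n$ likewise. The form $Q_{\sigma_0,\theta}$ is positive definite in degrees below $p$. So, near $(\sigma_0,\xi_0)$, the minimum and the minimizer are smooth functions of the entries of the form.

At $(\sigma_0,\xi_0)$, formula (2.4) gives
$$\mu=0,\qquad\partial_\xi\mu=0,\qquad\partial_\sigma\mu=-2\sigma_0\|\theta\|_2^2\,\mathbb E|P_0'(X_0)|^2<0.$$
Let $\dot s$ be the derivative of $s$ in a direction $b\neq0$. For some polynomial $R$,
$$\mu(\sigma_0,\xi_0+\varepsilon b)=\varepsilon^2\,\mathbb E\big|P_0'(X_0)\,(\dot s\star u\star X)_0+R(X_0)\big|^2+o(\varepsilon^2).$$
If this expectation vanished, $(\dot s\star u\star X)_0$ would be a function of $X_0$ and would take at most $p$ values. By part 1, $\dot s\star u=c\,\delta_l$ with $c\ne0$. The case $l=0$ is excluded by (A6). If $l\ne0$, then $X_{-l}$ is a function of $X_0$ and $h(X)=0$. Hence $\partial_\xi^2\mu$ is positive definite, and $(\mu,\partial_\xi\mu)$ has an invertible Jacobian.

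For large $n$, the function $\mu_n(\widehat\sigma,\cdot)$ is nonnegative and vanishes at $\widehat\xi$. So $(\widehat\sigma,\widehat\xi)$ is a zero of $(\mu_n,\partial_\xi\mu_n)$. By (A7) and the delta method, $\sqrt n\,(\mu_n,\partial_\xi\mu_n)(\sigma_0,\xi_0)$ has a centered Gaussian limit. A first-order Taylor expansion concludes the proof. ∎

From now on $d=1$. Let $\mathcal N$ be the field of quotients of bounded holomorphic functions on the unit disc, viewed inside the field $\mathbb C((z))$ of formal Laurent series. We use three classical facts (Duren [1970]):

- $\mathcal N$ contains the Hardy space $H^2$.
- Its nonzero elements have finite nonzero boundary values almost everywhere.
- The zeros $\alpha\ne0$ of a nonzero element satisfy $\sum\log(1/|\alpha|)<\infty$.

The next lemma is essentially due to Salem [1945] and Cantor [1963].

**Lemma 7.4.** *If $g\in\mathcal N$ is a quotient of two elements of $\mathbb Z[[z]]$, then $g$ is rational.*

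**Proof.** After multiplication by a power of $z$, we have $g=\sum_{k\geq0}g_kz^k$. Let $H_n=\det(g_{i+j+1})_{0\le i,j<n}$. For any representation $g=e/f$ by power series with $f(0)\ne0$,
$$f(w)\frac{e(z)-e(w)}{z-w}-e(w)\frac{f(z)-f(w)}{z-w}=f(z)f(w)\sum_{i,j\geq0}g_{i+j+1}z^iw^j.$$
Hence the coefficients of $z^iw^j$, $0\le i,j<n$, on the left side form a matrix with determinant $f(0)^{2n}H_n$.

Taking $e,f\in\mathbb Z[[z]]$ shows that $L^{2n}H_n\in\mathbb Z$ for a fixed integer $L\ne0$. Now take $e,f$ bounded, with $f(0)=1$. Row $i$ of the matrix has Euclidean norm at most
$$\|f\|_\infty\Big(\sum_{k>i}|e_k|^2\Big)^{1/2}+\|e\|_\infty\Big(\sum_{k>i}|f_k|^2\Big)^{1/2},$$
which tends to zero as $i\to\infty$. Hadamard's inequality gives $|H_n|^{1/n}\to0$. So $H_n=0$ for all large $n$, which is Kronecker's criterion for rationality. ∎

Let $U$ be a stationary process with finitely many values in $\mathbb Z^\nu$, and let $\mathcal F_t$ be generated by $U_{\le t}$. Put $\Pi_t=\mathbb E(\cdot\mid\mathcal F_t)-\mathbb E(\cdot\mid\mathcal F_{t-1})$. Let $\widetilde U$ be a copy of $U$ which agrees with $U$ at negative times and is conditionally independent of $U$ given $\mathcal F_{-1}$. Define the random series
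$$D(z)=\sum_{k\ge0}(\Pi_0U_k)z^k,\qquad\Delta(z)=\sum_{k\ge0}(U_k-\widetilde U_k)z^k.$$
Coefficient by coefficient, $D=\mathbb E(\Delta\mid\mathcal F_0)$. The coordinates of $D$ are almost surely in $H^2$, because
$$\sum_k\mathbb E|\Pi_0U_k|^2=\sum_k\mathbb E|\Pi_{-k}U_0|^2<\infty.$$

The *span* of a random element of $\mathbb C((z))^\nu$ is the smallest $\mathbb C((z))$-subspace containing it almost surely. It has a basis made of realizations, which can be chosen outside any given null set.

**Lemma 7.5.** *The series $D$ and $\Delta$ have the same span $\mathcal V$. Let $\rho$ be its dimension. After renumbering the coordinates, there are vectors of rational functions $w^1,\dots,w^\rho\in\mathcal V$ such that $v=\sum_{i\le\rho}v_iw^i$ for all $v\in\mathcal V$.*

**Proof.** A linear equation satisfied by $\Delta$ passes to $D$ by conditional expectation. Conversely,
$$\sum_{k\ge0}\big(U_k-\mathbb E(U_k\mid\mathcal F_{-1})\big)z^k=\sum_{j\ge0}z^j\sum_{k\ge0}(\Pi_jU_{j+k})z^k,$$
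and each inner sum has the law of $D$. So the left side satisfies every linear equation satisfied by $D$. The same holds for $\widetilde U$, and by subtraction for $\Delta$.

Renumber so that the first $\rho$ coordinates form a coordinate system on $\mathcal V$, and let $(w^i)$ be the associated basis. By Cramer's rule applied to realizations of $\Delta$, the entries of $w^i$ are quotients of integer series. By the same rule applied to realizations of $D$, they lie in $\mathcal N$. Lemma 7.4 applies. ∎

**Proof of Theorem 4.3.** Convolution by $u$ maps the equalizers bijectively onto
$$\mathcal M=\{s\in\ell_1:\ s\star X\text{ is finite-valued}\}.$$
This is a module over $\mathbb C[z,z^{-1}]$ which contains $1$. A primitive equalizer exists if and only if $\mathcal M$ is cyclic. Assume that $h(X)>0$, and put
$$\mathcal P=\{\alpha\ne0:\ |\alpha|\ne1,\ (z-\alpha)^{-1}\in\mathcal M\}.$$

**• The module $\mathcal M$ is cyclic if and only if $\mathcal P$ is finite.** Let $s\in\mathcal M$. Take for $U_t$ the vector of indicators of the values of $(X_t,(s\star X)_t)$, so that $X=a\cdot U$ and $s\star X=a'\cdot U$. Applying $\Pi_0$ shows that, almost surely,
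$$a'\cdot D(z)=s(z)\,a\cdot D(z)\quad\text{for almost every }|z|=1.$$
Each $w^i$ is a combination of such realizations with coefficients in $\mathcal N$, so it satisfies the same relation.

If every $a\cdot w^i$ were zero, then $a\cdot D=a'\cdot D=0$. The variable $U_0$ would be $\mathcal F_{-1}$-measurable, contradicting $h(X)>0$. Hence $s=(a'\cdot w^i)/(a\cdot w^i)$ for some $i$.

Write $s=e/f$ with coprime polynomials. Then $f$ has no zero on the circle, and Bézout's identity gives $1/f\in\mathcal M$. Thus a pole $\alpha\ne0$ of order $j$ yields $(z-\alpha)^{-j}\in\mathcal M$, and $\alpha\in\mathcal P$. If $\mathcal M$ is cyclic, then $\mathcal P$ consists of poles of the generator, so it is finite.

For the converse, and for the next step, let $U$ be the vector of indicators of $X$ alone, with $X=a\cdot U$ and $\widetilde X=a\cdot\widetilde U$. Suppose that $s=(z-\alpha)^{-j}\in\mathcal M$. The sequence $s\star(X-\widetilde X)$ takes finitely many values and tends to zero at $-\infty$, so it vanishes near $-\infty$. Since $\alpha\ne0$, it follows that almost surely
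$$a\cdot\Delta(z)=(z-\alpha)^j\beta(z), \tag{7.6}$$
where $\beta$ is a power series with finitely many distinct coefficients.

With positive probability $a\cdot\Delta\neq0$, since $h(X)>0$. So (7.6) bounds $j$ for each $\alpha$ with $|\alpha|<1$. Time reversal does the same for $|\alpha|>1$. If $\mathcal P$ is finite, the elements of $\mathcal M$ therefore have a common denominator. As $\mathbb C[z,z^{-1}]$ is a principal ideal domain, $\mathcal M$ is cyclic.

**• Statement 3 implies statement 1.** Suppose that $\mathcal P$ is infinite. Write $a\cdot w^i=g_i/g_0$ with polynomials $g_i$, numbered so that $g_1\ne0$. Fix a countably infinite set of points $\alpha\in\mathcal P$ with $g_1(\alpha)\neq0$. For each of them, (7.6) and Lemma 7.5 give, almost surely,
$$\sum_{i\le\rho}g_i(z)\Delta_i(z)=(z-\alpha)\,g_0(z)\beta(z), \tag{7.7}$$
where $\Delta_i$ is the $i$-th coordinate of $\Delta$. Choose $\rho$ realizations of $\Delta$ which span $\mathcal V$ and satisfy all these relations. The determinant $\Phi$ of their first $\rho$ coordinates is a nonzero element of $\mathbb Z[[z]]$.

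Let $\mathcal R$ be the ring of finite $\mathbb C$-linear combinations of integer power series. It contains the polynomials and the series $\beta$. The coefficients of any one of its elements lie in a finitely generated subgroup of $\mathbb C$.

By Cramer's rule, $g_1\Phi/(z-\alpha)\in\mathcal R$. Since $z-\alpha$ divides $g_1-g_1(\alpha)$ and $g_1(\alpha)\ne0$, we get $\Phi/(z-\alpha)\in\mathcal R$. The coefficients of this series are integer polynomials in $1/\alpha$ of unbounded degrees. Hence $\alpha$ is algebraic. Applying field automorphisms of $\mathbb C$ to the coefficients shows that $\Phi/(z-\alpha')\in\mathcal R$ for every conjugate $\alpha'$ of $\alpha$.

Let $f_1,f_2,\dots$ be the distinct minimal polynomials of the chosen points, each with coprime integer coefficients. Put $f=f_1\cdots f_n$. By partial fractions $\Phi/f\in\mathcal R\cap\mathbb Q[[z]]$, so its coefficients have a least common denominator $L$. If a prime divided $L$, then $f$ and $L\Phi/f$ would be two nonzero series modulo this prime with zero product. So $L=1$. Therefore $f(0)$ divides the first nonzero coefficient of $\Phi$, for every $n$, and
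$$\sum_i\log|f_i(0)|<\infty. \tag{7.8}$$

Next let $\alpha'=\tau(\alpha)$ be a conjugate with $|\alpha'|<1$, where $\tau$ is an automorphism of $\mathbb C$. Apply $\tau$ to the coefficients in (7.7). The image of $\beta$ still has bounded coefficients, so we may evaluate at $\alpha'$. Taking the conditional expectation given $\mathcal F_0$ gives
$$\sum_{i\le\rho}\tau(g_i(\alpha))\,D_i(\alpha')=0\quad\text{almost surely},\qquad\tau(g_1(\alpha))\ne0.$$
Choose $\rho$ realizations of $D$ which span $\mathcal V$ and satisfy one such relation for each $\alpha'$. The determinant of their first $\rho$ coordinates is a nonzero element of $\mathcal N$. It vanishes at every root of every $f_i$ in the open disc. Hence the sum of $\log(1/|\alpha'|)$ over all these roots is finite.

Now
$$\log M(f_i)=\log|f_i(0)|+\sum_{f_i(\alpha')=0,\ |\alpha'|<1}\log\frac1{|\alpha'|}.$$
With (7.8), this gives $\sum_i\log M(f_i)<\infty$. Each $f_i$ has a nonzero root off the circle, so $M(f_i)>1$. There are infinitely many $f_i$, so Lehmer's conjecture fails.

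**• Statement 2 implies statement 3.** We adapt the pigeonhole argument by which Pathiaux [1973] produced multiples with small coefficients. Suppose that the conjecture fails. Then there are distinct monic irreducible $f_j\in\mathbb Z[z]$, $j\geq1$, with $0<\log M(f_j)<2^{-j}/4$. Each has a root $\alpha_j$ with $|\alpha_j|>1$.

The residue modulo $f_j$ of an integer polynomial is determined by its values at the roots of $f_j$. These values form a point of a fixed lattice, the Minkowski embedding of $\mathbb Z[\alpha_j]$. For a $0$–$1$ polynomial of degree less than $N$, the value at a root $\alpha$ has modulus at most $N\max(1,|\alpha|)^N$. So such polynomials have at most $C_jN^{\deg f_j}M(f_j)^N$ residues. Choose integers $N_j$, each dividing the next, for which this number is at most $\exp(2^{-j}N_j/4)$.

Let $\Omega_n\subset\{-1,0,1\}^{\mathbb Z}$ be the set of sequences with the following property. For each $j\le n$, the sequence can be cut into consecutive blocks of length $N_j$ whose polynomials are divisible by $f_j$. The sets $\Omega_n$ are closed, shift-invariant and decreasing.

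Classify the binary words of length $N_n$ by the residues modulo $f_j$ of their successive blocks of length $N_j$, for all $j\le n$. There are at most $e^{N_n/4}$ classes, so one class has at least $2^{N_n}e^{-N_n/4}$ words. Subtract a fixed word of this class from all its words. Every concatenation of the resulting words lies in $\Omega_n$. Independent uniform concatenation, with a uniform phase, gives a stationary law on $\Omega_n$ of entropy at least $\log2-1/4$.

A weak limit of these laws is carried by $\bigcap_n\Omega_n$. It satisfies the same entropy bound, by upper semicontinuity. Let $X$ follow one of its ergodic components of positive entropy.

For each $j$, dividing block by block gives $X=f_j\star B$, where $B$ takes values in a fixed finite set. Hence
$$(z-\alpha_j)^{-1}\star X=\big(f_j/(z-\alpha_j)\big)\star B$$
is finite-valued. All the $\alpha_j$ lie in $\mathcal P$, so no primitive equalizer exists.

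Statement 1 trivially implies statement 2, and the proof is complete. ∎
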